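\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}

\title{Uniform Quadratic Optimization: Short Proofs and Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Xia proved that convex-constrained uniform quadratic optimization
can be approximated within the factor $((1-\gamma)/(\sqrt2+\gamma))^2$ of its
second-order cone programming (SOCP) relaxation, where $\gamma<1$ measures how
far the constraints are from being centered at the origin. We prove this
theorem in a few lines, with a better constant, by comparing the radii of two
concentric balls. The approximate solution is given in closed form, and the
relaxation is never solved. A separate one-dimensional argument shows that the
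best possible factor is $(1-\gamma)/(1+\gamma)$. The same factor is sharp for
Beck's relaxation of the Chebyshev center problem. We also give one short proof
of Wang and Xia's three conditions for an exact relaxation.
\end{abstract}

\section{Introduction}
This paper concerns the uniform quadratic optimization problem
\[
{\rm (UQ_+)}\qquad \max_{x\in\R^n}\ f_0(x)\quad
{\rm s.t.}\quad l_i\le f_i(x)\le u_i,\quad i=1,\ldots,p,
\]
in which $p\ge1$ and all the functions $f_i(x)=x^TQx+2b_i^Tx+d_i$ have the same
matrix $Q\succ0$. Replacing $x^TQx$ by a variable $t\ge x^TQx$ gives the
second-order cone programming relaxation
\[
\begin{aligned}
{\rm (SOCP)}\qquad \max_{x,t}\quad & t+2b_0^Tx+d_0\\
{\rm s.t.}\quad & l_i\le t+2b_i^Tx+d_i\le u_i,\quad i=1,\ldots,p,\\
& x^TQx\le t.
\end{aligned}
\]

Beck \cite{Be07,Be09} studied (UQ$_+$) in order to find the smallest ball
containing an intersection of balls, and solved the latter problem for $p\le n$.
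For arbitrary $p$, Wang and Xia \cite[Theorem 5]{WX} proved the following
approximation theorem. Assume that
\begin{equation}\label{as}
0\text{ is an interior feasible point},\quad d_0=0,\quad
l_i=-\infty,\ u_i<+\infty\ \ (i=1,\ldots,p).
\end{equation}
Then a feasible point $x$ of (UQ$_+$) with
\begin{equation}\label{old}
v({\rm SOCP})\ge v({\rm UQ_+})\ge f_0(x)\ge
\left(\frac{1-\gamma}{\sqrt2+\gamma}\right)^2v({\rm SOCP})\ge0
\end{equation}
can be computed in polynomial time, where $v(\cdot)$ is the optimal value and
\begin{equation}\label{gam}
\gamma=\max_{i=1,\ldots,p}
\frac{\|Q^{-1/2}b_i\|}{\sqrt{u_i-d_i+\|Q^{-1/2}b_i\|^2}}.
\end{equation}
We take this dimension-independent bound as the main theorem of \cite{WX}.

The proof in \cite{WX} follows the pattern of the semidefinite bounds for
ellipsoid constraints \cite{Ts,HWX}. It solves the relaxation and splits an
optimal solution into two candidates with the same objective value. It then
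shows that one candidate satisfies all the constraints after a dilation by
$\sqrt2$, changes its sign if necessary, and shrinks it until it is feasible.
Xia, Yang and Wang \cite[Theorem 8]{XYW} use the same steps, with the same
constant, for a linear programming relaxation. We know of no simpler earlier
proof. Xu, Xia and Wang \cite{XXW} treat quadratic optimization over several
balls by an algorithm that also starts from a convex relaxation; our knowledge
of that paper is limited to its abstract.

Our results fall into four parts.

\textbf{(i)} We prove \eqref{old} with $\sqrt2$ replaced by $1$, using none of
the steps above (see Section 2). The proof needs only the triangle and
Cauchy--Schwarz inequalities, and it does not depend on the later sections.

Comparing an inner ellipsoid with a concentric outer one is a classical idea.
For quadratic optimization it was used by Fu, Luo and Ye \cite{FLY}; see Zhang
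and Xia \cite{ZX} for corrected radii and, in their Lemma 3.1, a general
statement. Those results compare a feasible point with the true optimum. What we
observe is that, for (UQ$_+$), the outer radius also bounds $\sqrt t$ in (SOCP),
so the comparison holds against the relaxation.

\textbf{(ii)} We show that the best constant in \eqref{old} depending only on
$\gamma$ is $(1-\gamma)/(1+\gamma)$ (see Section 3). Here we do solve (SOCP),
and we round along a line through the origin. A search along a line through a
center is also used in \cite[Corollary 3.3]{ZX}, to improve a trust-region
solution under two constraints.

\textbf{(iii)} We give a short proof of the Chebyshev center bound
\cite[Theorem 6]{WX} and find its sharp constant (see Section 4).

\textbf{(iv)} We derive the exactness results \cite[Theorems 1, 3 and 4]{WX}
from a single argument (see Section 5). This part is a small modification of the
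proof of \cite[Theorem 3]{WX}.

In what follows, $\|\cdot\|$ is the Euclidean norm, and $\mathcal N(A)$ and
$\mathcal R(A)$ are the null space and range of a matrix $A$. For
$\gamma\in[0,1)$ we write
\[
\kappa=\frac{1-\gamma}{1+\gamma}\in(0,1].
\]

\section{A Closed-Form Approximation for Convex-Constrained (UQ$_+$)}
Assume \eqref{as}, and set
\[
y=Q^{1/2}x,\quad c=Q^{-1/2}b_0,\quad a_i=-Q^{-1/2}b_i,\quad
r_i=\sqrt{u_i-d_i+\|a_i\|^2}.
\]
In these variables, (UQ$_+$) and (SOCP) read
\begin{align*}
{\rm (U)}\quad&\max\ f(y):=\|y\|^2+2c^Ty
&&{\rm s.t.}\ \ y\in\Omega:=\{y:\|y-a_i\|\le r_i\text{ for all }i\},\\
{\rm (S)}\quad&\max\ t+2c^Ty
&&{\rm s.t.}\ \ \|y\|^2\le t,\ \ t-2a_i^Ty+\|a_i\|^2\le r_i^2\text{ for all }i.
\end{align*}
The parameter \eqref{gam} is $\gamma=\max_i\|a_i\|/r_i$. It is less than $1$
because the origin is interior to every ball.

\begin{thm}\label{main}
Suppose \eqref{as} holds. Let $r=\min_ir_i$, and let $e$ be a unit vector with
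$c^Te=\|c\|$. Then $\widehat x=(1-\gamma)r\,Q^{-1/2}e$ is feasible for
${\rm(UQ_+)}$, and
\[
v({\rm SOCP})\ge v({\rm UQ_+})\ge f_0(\widehat x)\ge
\left(\frac{1-\gamma}{1+\gamma}\right)^2v({\rm SOCP})\ge0.
\]
In particular, $\widehat x$ satisfies \eqref{old}.
\end{thm}

\begin{proof}
The point $\widehat y=(1-\gamma)re$ lies in $\Omega$, since
$\|\widehat y-a_i\|\le(1-\gamma)r+\gamma r_i\le r_i$.
If $(y,t)$ is feasible for (S), then $a_i^Ty\le\|a_i\|\sqrt t$, and so
\[
\bigl(\sqrt t-\|a_i\|\bigr)^2\le t-2a_i^Ty+\|a_i\|^2\le r_i^2 .
\]
Taking $i$ with $r_i=r$ gives $\|y\|\le\sqrt t\le R:=(1+\gamma)r$. Hence
$v({\rm S})\le R^2+2R\|c\|$. As $\widehat y=\kappa Re$ and $0<\kappa\le1$,
\[
f(\widehat y)=\kappa^2R^2+2\kappa R\|c\|\ge\kappa^2\,v({\rm S}).
\]
The other inequalities hold because (S) relaxes (U) and $f(\widehat y)\ge0$.
\end{proof}

\begin{rem}[Running time]
Let $w=Q^{-1}b_0$, or let $w$ be a coordinate vector if $b_0=0$. Then we may take
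\[
\widehat x=\frac{(1-\gamma)r}{\sqrt{w^TQw}}\;w .
\]
Since $\|a_i\|^2=b_i^TQ^{-1}b_i$, this costs $O(n^3+pn^2)$ arithmetic operations
and three square roots.

For rational data, \eqref{old} is also achieved exactly in polynomial bit
complexity. For $5/6\le\theta\le1$, the point $\theta\widehat x$ is feasible,
$f_0(\theta\widehat x)\ge\theta^2f_0(\widehat x)$, and
$\theta\kappa\ge(1-\gamma)/(\sqrt2+\gamma)$. So it suffices to approximate the
coefficient of $w$ from below to constant relative accuracy. This takes
polynomial time because $\gamma^2$, $r^2$ and $w^TQw$ are rationals of polynomial
size and $1-\gamma=(1-\gamma^2)/(1+\gamma)$.
\end{rem}

\section{The Sharp Bound for the SOCP Relaxation}
If we are willing to solve the relaxation, $\kappa^2$ can be raised to $\kappa$.
We keep the notation of Section 2 and first construct two feasible points.

\begin{lem}\label{line}
Let $(y,t)$ be feasible for ${\rm(S)}$, and write $y=\xi e$ with $\xi\in\R$ and
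$\|e\|=1$. Let $s_-\le0\le s_+$ be the roots of
\[
q(s)=s^2-(1-\kappa)\xi s-\kappa t .
\]
Then $s_-e$ and $s_+e$ belong to $\Omega$.
\end{lem}

\begin{proof}
Fix $i$. The line $\R e$ meets the $i$-th ball in a segment
$[-\beta e,\alpha e]$ with $\alpha,\beta>0$. By the triangle inequality, $\alpha$
and $\beta$ lie in $[(1-\gamma)r_i,(1+\gamma)r_i]$. Thus $\kappa\beta\le\alpha$
and $\kappa\alpha\le\beta$.

Since $\|se-a_i\|^2-r_i^2=(s-\alpha)(s+\beta)$ for all $s$, the $i$-th constraint
of (S) says that
\[
t\le(\alpha-\beta)\xi+\alpha\beta .
\]
Together with $\xi^2\le t$, this gives $-\beta\le\xi\le\alpha$. Therefore
\begin{align*}
\kappa t&\le\kappa\alpha\xi+\kappa\beta(\alpha-\xi)
\le\kappa\alpha\xi+\alpha(\alpha-\xi),\\
\kappa t&\le-\kappa\beta\xi+\kappa\alpha(\beta+\xi)
\le-\kappa\beta\xi+\beta(\beta+\xi).
\end{align*}
These inequalities state that $q(\alpha)\ge0$ and $q(-\beta)\ge0$. As
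$\alpha>0\ge s_-$ and $-\beta<0\le s_+$, we get $-\beta\le s_-\le s_+\le\alpha$.
\end{proof}

\begin{thm}\label{sharp}
Suppose \eqref{as} holds. For every feasible point $(y,t)$ of ${\rm(S)}$, the two
points of Lemma \ref{line} satisfy
\[
\max\{f(s_-e),f(s_+e)\}\ge\kappa\,(t+2c^Ty).
\]
Consequently, an optimal solution of ${\rm(SOCP)}$ yields a feasible point $x$ of
${\rm(UQ_+)}$ with
\[
f_0(x)\ge\frac{1-\gamma}{1+\gamma}\;v({\rm SOCP}).
\]
\end{thm}

\begin{proof}
We have $q(0)\le0$ and $q(\xi)=\kappa(\xi^2-t)\le0$, so $\kappa\xi\in[s_-,s_+]$.
The function
\[
\ell(s)=f(se)-q(s)=\kappa t+\bigl((1-\kappa)\xi+2c^Te\bigr)s
\]
is affine and equals $f(se)$ at $s=s_\pm$. It follows that
\[
\max\{f(s_-e),f(s_+e)\}\ge\ell(\kappa\xi)
=\kappa(t+2c^Ty)+\kappa(1-\kappa)\xi^2\ge\kappa(t+2c^Ty).
\]
An optimal solution of (S) exists, since its feasible set is nonempty and closed,
and is bounded by the proof of Theorem \ref{main}.
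\end{proof}

The constant cannot be increased for any value of $\gamma$.

\begin{exam}\label{ex}
Given $\gamma\in[0,1)$, take $n=1$, $p=2$, $c=0$, $a_1=\gamma$, $a_2=-\gamma$ and
$r_1=r_2=1$. Then $\Omega=[-(1-\gamma),1-\gamma]$ and $v({\rm U})=(1-\gamma)^2$.
The linear constraints of (S) amount to $t+2\gamma|y|\le1-\gamma^2$, so
$v({\rm S})=1-\gamma^2$. Hence $v({\rm U})=\kappa\,v({\rm S})$.
\end{exam}

\section{Approximation Bounds for the Chebyshev Center Problem}
Now let $\Omega=\{x:\|x-a_i\|\le r_i,\ i=1,\ldots,p\}$ be any intersection of
balls with nonempty interior, and consider
\[
{\rm (CC)}\qquad\min_z\max_{x\in\Omega}\|x-z\|^2 .
\]
Beck \cite{Be07} relaxed (CC) by dualizing the inner maximization, and showed
that the result is equivalent to the convex quadratic program
\[
{\rm (DCC)}\qquad\min_{\lambda\ge0,\ \sum_i\lambda_i=1}\
\varphi(\lambda):=\sum_{i=1}^p\lambda_i(r_i^2-\|a_i\|^2)
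+\Bigl\|\sum_{i=1}^p\lambda_ia_i\Bigr\|^2 .
\]
We use this form of the relaxation. As in \cite[Theorem 6]{WX}, the parameter in
this section is
\begin{equation}\label{gam2}
\gamma=\min_{x\in\R^n}\max_{i=1,\ldots,p}\frac{\|x-a_i\|}{r_i}<1 .
\end{equation}

\begin{thm}\label{cheb}
Let $\lambda$ solve ${\rm(DCC)}$, and put $\overline z=\sum_i\lambda_ia_i$. Then
\[
v({\rm DCC})\ge\max_{x\in\Omega}\|x-\overline z\|^2\ge v({\rm CC})
\ge\frac{1-\gamma}{1+\gamma}\;v({\rm DCC}),
\]
and the constant is best possible. Moreover, with $r=\min_ir_i$ and
$d_{\max}=\max_{i,j}\|a_i-a_j\|$,
\begin{equation}\label{jung}
\gamma\le\sqrt{\frac{n}{2(n+1)}}\cdot\frac{d_{\max}}{r}.
\end{equation}
\end{thm}

\begin{proof}
Put $\rho=v({\rm DCC})$ and $g_i(x)=r_i^2-\|x-a_i\|^2$. Expanding the squares
gives
\begin{equation}\label{id}
\sum_i\lambda_ig_i(x)=\rho-\|x-\overline z\|^2\qquad(x\in\R^n).
\end{equation}
The left side is nonnegative on $\Omega$. This proves the first inequality and
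shows that $\rho\ge0$. The second inequality follows from the definition of (CC).

On the simplex, $\varphi$ is unchanged by a common translation of the $a_i$. So
we may assume that the minimum in \eqref{gam2} is attained at the origin, which
is the setting of Lemma \ref{line}. We have
$\partial\varphi/\partial\lambda_i=g_i(\overline z)+\|\overline z\|^2$, and the
derivative of $\varphi$ from $\lambda$ towards each vertex of the simplex is
nonnegative. With \eqref{id}, this gives
\[
g_i(\overline z)\ge\sum_k\lambda_kg_k(\overline z)=\rho,\qquad i=1,\ldots,p.
\]
Thus $(y,t)=(\overline z,\|\overline z\|^2+\rho)$ is feasible for (S). Lemma
\ref{line} provides two points of $\Omega$ whose squared distance is
\[
(s_+-s_-)^2=(1-\kappa)^2\xi^2+4\kappa t\ge4\kappa\rho .
\]
Every ball containing both has squared radius at least $\kappa\rho$, so
$v({\rm CC})\ge\kappa\rho$. For the balls of Example \ref{ex}, the minimum
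\eqref{gam2} is the given $\gamma$, while $v({\rm CC})=(1-\gamma)^2$ and
$\rho=1-\gamma^2$. So equality can occur.

Finally, Jung's theorem \cite{Ju} states that a set of diameter $d$ in $\R^n$
lies in a closed ball of radius $d\sqrt{n/(2(n+1))}$. As in \cite{WX}, we apply
it to $\{a_1,\ldots,a_p\}$ and use the center of that ball in \eqref{gam2}. This
gives \eqref{jung}.
\end{proof}

\begin{rem}
For the constant of \cite[Theorem 6]{WX}, which is the one in \eqref{old}, the
middle paragraph of the proof can be replaced by a comparison of two radii. The
set $\Omega$ contains the ball of radius $(1-\gamma)r$ about a minimizer of
\eqref{gam2}. Evaluating $\varphi$ at a vertex gives $v({\rm DCC})\le r^2$. Hence
\[
v({\rm CC})\ge(1-\gamma)^2r^2\ge(1-\gamma)^2\,v({\rm DCC}),
\]
which already improves that constant by a factor of at least $2$.
\end{rem}

\section{A Sufficient Condition for Exact Relaxation}
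We now drop assumption \eqref{as} and allow several matrices
$Q_1,\ldots,Q_m\succeq0$. For real coefficients $\mu_{ij}$, let
\[
F_i(x)=\sum_{j=1}^m\mu_{ij}\,x^TQ_jx+2b_i^Tx+d_i,\qquad i=0,\ldots,p.
\]
Let (QCQP) be the problem of maximizing, or minimizing, $F_0$ subject to
$l_i\le F_i(x)\le u_i$ for $i=1,\ldots,p$. Given $J\subseteq\{1,\ldots,m\}$, let
(R) be the relaxation in which each $x^TQ_jx$ with $j\in J$ is replaced by a
variable $t_j\ge x^TQ_jx$.

The proof of \cite[Theorem 3]{WX} moves $x$ along a line until $x^TQ_jx=t_j$. We
let $t_j$ move as well, which removes the case analysis in the proof of
\cite[Theorem 1]{WX}. Related exactness conditions appear in
\cite[Theorem 5]{XYW} and, in a general framework, in \cite{WK}.

\begin{thm}\label{exact}
Suppose that for each $j\in J$ there are $h\in\R^n$ and $\sigma\in\R$ with
\begin{equation}\label{dir}
Q_jh\ne0,\qquad Q_kh=0\ \ (k\ne j),\qquad
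\mu_{ij}\sigma+2b_i^Th=0\ \ (i=1,\ldots,p).
\end{equation}
Then $v({\rm QCQP})=v({\rm R})$, and $x^*$ solves ${\rm(QCQP)}$ if and only if
$(x^*,(x^{*T}Q_jx^*)_{j\in J})$ solves ${\rm(R)}$.
\end{thm}

\begin{proof}
Take a feasible point of (R) and an index $j\in J$. Replace $(x,t_j)$ by
$(x+\varepsilon h,t_j+\varepsilon\sigma)$. By \eqref{dir}, the $p$ constraint
functions and the slacks $t_k-x^TQ_kx$ for $k\in J\setminus\{j\}$ do not change,
and the objective is affine in $\varepsilon$. The $j$-th slack is a strictly
concave quadratic in $\varepsilon$ that is nonnegative at $0$. It therefore has
zeros $\varepsilon_-\le0\le\varepsilon_+$, and at one of them the objective is no
worse than at $0$.

Doing this once for each $j\in J$ gives a feasible point of (QCQP) that is at
least as good as the starting point. Since (R) is a relaxation, both claims
follow.
\end{proof}

Theorem 1 of \cite{WX} concerns (UQ$_+$), so $m=1$, $J=\{1\}$, $Q_1\succ0$ and
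$\mu_{i1}=1$. It assumes that ${\rm rank}[b_1,\ldots,b_p]\le n-1$ or $p=n$. In
either case the system $\sigma+2b_i^Th=0$, $i=1,\ldots,p$, has rank at most $n$
in $n+1$ unknowns. Any nonzero solution has $h\ne0$, so \eqref{dir} holds.

Theorems 3 and 4 of \cite{WX} concern two choices of $J$ that make (R) convex.
They assume that, for each $j\in J$, the subspace
\[
{\rm span}\{b_1,\ldots,b_p\}+\mathcal N(Q_j)+\sum_{k\ne j}\mathcal R(Q_k)
\]
has dimension at most $n-1$. Any nonzero $h$ orthogonal to it satisfies
\eqref{dir} with $\sigma=0$.

\section{Conclusion}
The approximation theorem of Wang and Xia follows from two facts. The feasible
set contains the ball of radius $(1-\gamma)r$ about the origin, and every relaxed
solution has $\sqrt t\le(1+\gamma)r$. This gives the factor $\kappa^2$ in closed
form. Rounding a relaxed solution along one line gives the factor $\kappa$, which
is sharp both for (SOCP) and for Beck's relaxation. This sharpness concerns the
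two relaxations only. We have not determined whether a polynomial-time algorithm
can guarantee a better factor relative to $v({\rm UQ_+})$ itself.

\end{document}
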